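# A Planarity Threshold for Homotopy Invariants in Semi-Simplicial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-Simplicial Neural Networks (SSNs) pass messages between the directed cliques of a digraph, along relations generated by face maps. They are known to recover the Euler characteristic. Their relations can test for cycles and span any distance, so the covering arguments that limit other topological networks do not apply. We classify the homotopy invariants of a directed flag complex that message-passing SSNs determine from structure alone: they are exactly the functions of the multiset of Euler characteristics of its components. We then enlarge the relation algebra by relations that test whether two simplices lie in a homomorphic image of a motif. If the motifs range over a minor-closed graph class, a new homotopy invariant becomes available if and only if the class contains every planar graph. In that case the networks determine simple connectivity. Among simply connected complexes, however, no class that excludes a minor yields anything beyond the Euler characteristic. We also construct pairs of digraphs on which all message-passing SSNs agree, although one complex is contractible and the other has linearly many cavities in a prescribed dimension.

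## 1 Introduction

Graph neural networks compute along the edges of a network. Topological Deep Learning (TDL) extends this computation to simplices and cells (Bodnar et al., 2021). One would hope that such models perceive the shape of their input. Eitan et al. (2025) showed that this can fail for models that use incidences and adjacencies: complexes of equal size whose components share a cover receive the same output, even when their homology differs.

Lecha et al. (2026) introduced a much richer supply of neighbourhoods. Their *Semi-Simplicial Neural Networks* (SSNs) may use any relation built from face maps by union, intersection, composition and converse. Covering arguments fail for these models. For example, the relation $\mathrm{id}\cap R_{\mathrm{out}}^{\circ3}$, where $R_{\mathrm{out}}$ is out-adjacency, separates a directed hexagon from two directed triangles.

*Brain networks* are the main application of SSNs. Neurotopology describes neural activity by the directed flag complex of the active neurons, and in particular by its Euler characteristic and its Betti numbers, which count cavities (Reimann et al., 2017). Theorem 4 of Lecha et al. shows that SSNs recover six descriptors of activity. The Euler characteristic is the only homotopy invariant among the six. We ask whether that list can be extended, and which relations would be needed to extend it.

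**Contribution.** All results concern message-passing SSNs with a permutation-invariant readout and no node identifiers.

***C1.*** The entire face-map relation algebra determines the Euler characteristics of the components and no further homotopy invariant. This remains true after adding all motif relations of any fixed treewidth (Theorem 1).

***C2.*** Planar motifs determine simple connectivity (Theorem 2). Among minor-closed motif classes, planarity is therefore the exact threshold for improvement (Corollary 1). On simply connected complexes, a class that excludes a minor still determines only the Euler characteristic (Theorem 3).

***C3.*** We construct indistinguishable digraphs whose numbers of cavities differ by a constant fraction of the number of vertices (Theorem 4).

Appendix B discusses earlier work, and Appendix D contains the proofs.

## 2 Preliminaries

**Directed Flag Complexes.** Digraphs are finite, nonempty and loopless. The $n$-simplices of the directed flag complex $\mathcal K_{\mathcal G}$ are the tuples $(v_0,\dots,v_n)$ with an edge $v_i\to v_j$ for all $i<j$. The face map $d_i^n$ omits $v_i$. A *homomorphism* of digraphs sends edges to edges, and hence $n$-simplices to $n$-simplices. We identify complexes with their realizations and write $\simeq$ for homotopy equivalence.

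**Face-Map Relations.** Each face map gives a relation $\{(\sigma,d_i^n\sigma)\}$. The algebra $\mathcal R_d$ of Lecha et al. is generated by these relations and by the identity, empty and universal relations, under $\cup$, $\cap$, $\circ$ and $^\top$. We treat its members as expressions that can be evaluated on any complex.

**Motif Relations.** A *motif* is a digraph $P$ with two marked simplices $\sigma_P,\tau_P$ of $\mathcal K_P$, its *roots*. On $\mathcal K_{\mathcal G}$ it defines
$$R_P=\{(h(\sigma_P),h(\tau_P)) : h\colon P\to\mathcal G\text{ is a homomorphism}\}.$$
For a class $\mathcal F$ of graphs, $P$ is an *$\mathcal F$-motif* if its underlying simple graph lies in $\mathcal F$. Let $\mathcal R_{\mathcal F}$ be the algebra obtained by adding these $R_P$ to the generators of $\mathcal R_d$. Thus $\mathcal R_\emptyset=\mathcal R_d$.

**Networks.** An *$\mathcal F$-SSN* starts from features $x^0_\sigma$ that depend only on $\dim\sigma$. It applies finitely many layers
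$$x^{l+1}_\sigma=\phi^l\Bigl(x^l_\sigma,\ \bigl(\{\!\{x^l_\tau:(\sigma,\tau)\in R\}\!\}\bigr)_{R\in\mathcal R^l}\Bigr),\tag{1}$$
where $\mathcal R^l\subseteq\mathcal R_{\mathcal F}$ is finite and $\phi^l$ is arbitrary. Its output is a function of the multiset of final features.

The case $\mathcal F=\emptyset$ covers the message-passing and masked-attention SSNs of Lecha et al. It also covers their Routing-SSNs, whose gates read pooled features, since pooling is aggregation along the universal relation.

**Determined Invariants.** Write $\mathcal G\equiv_{\mathcal F}\mathcal G'$ if all $\mathcal F$-SSNs agree on the two digraphs. We say that $\mathcal F$-SSNs *determine* a homotopy invariant $I$ if
$$\mathcal G\equiv_{\mathcal F}\mathcal G'\ \Longrightarrow\ I(\mathcal K_{\mathcal G})=I(\mathcal K_{\mathcal G'}).$$
They determine $I$ *on simply connected complexes* if this holds whenever both complexes are simply connected. The values of $I$ may lie in any set. The separating network may depend on the pair, so a negative result applies to all depths, widths and choices of relations at once.

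## 3 Homotopy Invariants of Semi-Simplicial Neural Networks

The results of this section make up C1 and C2.

**Bounded Treewidth.** The first theorem includes the original SSNs as the case $\mathcal F=\emptyset$.

**Theorem 1.** *Let $\mathcal F$ have bounded treewidth. A homotopy invariant of finite complexes is determined by $\mathcal F$-SSNs if and only if it is a function of the multiset of Euler characteristics of the components.*

Thus every nonconstant invariant of the fundamental group is lost. So is every Betti number in positive degree, over every field.

**Planar Motifs.** The treewidth hypothesis cannot be dropped.

**Theorem 2.** *If $\mathcal F$ contains all planar graphs, then $\mathcal F$-SSNs determine whether $\mathcal K_{\mathcal G}$ is simply connected.*

**Corollary 1.** *Let $\mathcal F$ be minor-closed. Then $\mathcal F$-SSNs determine a homotopy invariant that ordinary SSNs do not if and only if $\mathcal F$ contains all planar graphs.*

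**Excluded Minors.** The gain disappears once the fundamental group is trivial.

**Theorem 3.** *Let $\mathcal F$ exclude some graph as a minor. A homotopy invariant is determined by $\mathcal F$-SSNs on simply connected complexes if and only if its restriction to them is a function of the Euler characteristic $\chi$.*

| Relations | $\chi$ | Simple connectivity | $\beta_n$, $n\ge2$ | Contractibility |
|---|:-:|:-:|:-:|:-:|
| Face-map algebra | ✓ | ✗ | ✗ | ✗ |
| With motifs of bounded treewidth | ✓ | ✗ | ✗ | ✗ |
| With a proper minor-closed class containing all planar graphs | ✓ | ✓ | ✗ | ✗ |

*Table 1: Invariants determined by each family of relations.*

**Proof Strategy.** At large scales, graphs of bounded treewidth are at most one-dimensional, and graphs excluding a minor are at most two-dimensional. We use this to build cells from which every permitted motif can be pushed away. In a complex assembled from such cells, a relation between two simplices depends only on their positions in two closed cells and on how those cells overlap. It then suffices to equalize incidence counts, which we do for every connected homotopy type at the cost of extra spheres. A separate example cancels the spheres in pairs.

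## 4 Cavities in Brain Activity Complexes

We now turn to C3.

**Theorem 4.** *Suppose that $\mathcal F$ has bounded treewidth and $n\ge1$, or that $\mathcal F$ excludes a minor and $n\ge2$. There is a constant $c=c(\mathcal F,n)$ with the following property. For every $q\ge1$ there are digraphs $\mathcal G\equiv_{\mathcal F}\mathcal G'$, with at most $cq$ vertices and with complexes of dimension at most $c$, such that*
$$\mathcal K_{\mathcal G}\text{ is contractible}\qquad\text{and}\qquad\mathcal K_{\mathcal G'}\simeq\bigvee_{j=1}^q\,(S^n\vee S^{n+1}).$$

Every $\mathcal F$-SSN therefore misjudges $\beta_n$ by at least $q/2$ on one of these inputs.

**Dynamical Activity Complexes.** Lecha et al. mark a simplex as active when all its neurons fire. If every neuron fires, the features are constant and the active complex is all of $\mathcal K_{\mathcal G}$. Our negative results thus apply to any recovery guarantee that, like their Theorem 4, is meant to hold for all activity patterns.

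## 5 Conclusion

Up to recording it component by component, the Euler characteristic exhausts the homotopy invariants that SSNs determine. Adding a minor-closed class of motifs changes this exactly when the class contains all planar graphs. Higher-dimensional cavities remain undetermined for every class that excludes a minor.

## References

- M. Adamaszek. Transitivity is not a (big) restriction on homotopy types. arXiv:1409.4966, 2014.
- A. Akbari, A. H. Souza, V. Garg. The logical expressiveness of topological neural networks. arXiv:2604.19212, 2026.
- A. Björner, M. Wachs, V. Welker. Poset fiber theorems. *Trans. AMS* 357, 2005.
- C. Bodnar et al. Weisfeiler and Lehman go topological: message passing simplicial networks. *ICML*, 2021.
- M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot, A. Scott. Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces. *JEMS* 26, 2024. arXiv:2012.02435.
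- R. Brown. *Topology and Groupoids*. 2006.
- E. Cosme Llópez, D. Pous. $K_4$-free graphs as a free algebra. *MFCS*, 2017.
- Y. Eitan, Y. Gelberg, G. Bar-Shalom, F. Frasca, M. Bronstein, H. Maron. Topological blindspots: understanding and extending topological deep learning through the lens of expressivity. *ICLR*, 2025.
- T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
- M. Gromov. *Asymptotic Invariants of Infinite Groups*. 1993.
- A. Hatcher. *Algebraic Topology*. 2002.
- B. Larose, L. Zádori. Finite posets and topological spaces in locally finite varieties. *Algebra Universalis* 52, 2005.
- M. Lecha, A. Cavallo, F. Dominici, R. Levi, A. Del Bue, E. Isufi, P. Morerio, C. Battiloro. Directed semi-simplicial learning with applications to brain activity decoding. *ICLR*, 2026. arXiv:2505.17939.
- N. Levitt. The Euler characteristic is the unique locally determined numerical homotopy invariant of finite complexes. *Discrete Comput. Geom.* 7, 1992.
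- J. McCammond, D. Wise. Fans and ladders in small cancellation theory. *Proc. LMS* 84, 2002.
- S. Meyer, J. Opršal. A topological proof of the Hell–Nešetřil dichotomy. *SODA*, 2025.
- D. Quillen. Homotopy properties of the poset of nontrivial $p$-subgroups of a group. *Adv. Math.* 28, 1978.
- M. Reimann et al. Cliques of neurons bound into cavities provide a missing link between structure and function. *Front. Comput. Neurosci.* 11, 2017.
- N. Robertson, P. Seymour. Graph minors V: excluding a planar graph. *JCTB* 41, 1986.
- C. Rourke, B. Sanderson. *Introduction to Piecewise-Linear Topology*. 1972.

## A Limitations & Future Directions

Our examples are worst-case constructions with large constants, and they say nothing about typical connectomes. Theorems 1 and 3 connect two homotopy types through a chain of indistinguishable pairs. We do not show that a single pair always suffices, although Theorem 4 gives single pairs for cavities. We also leave open whether Theorem 3 holds for unrestricted motifs, and what happens if complements of relations are allowed.

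It matters that relations are sets. The rational rank of a boundary matrix $\partial$ is determined by the traces of the powers of $\partial^\top\partial$. A model that can form linear combinations, matrix products and traces of face relations and their converses therefore determines all rational Betti numbers. For the same reason, Theorem 4 cannot be proved by fooling a Weisfeiler–Leman test strong enough to compute these traces.

## B Related Works

**Expressivity in TDL.** The closest lower bound is that of Eitan et al. (2025). It concerns incidence and adjacency relations, and its homology example compares one torus with two disjoint tori. SSNs separate such a pair by counting components. Akbari et al. (2026) characterize higher-order topological networks through counting logics and pebble games. Our results concern the relation algebra of Lecha et al., and they classify homotopy invariants, including those of connected complexes.

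**Combinatorial Topology.** Levitt (1992) proved that a numerical homotopy invariant with a local formula is a multiple of $\chi$. Theorem 1 has a similar conclusion, but its invariants need not be numerical, additive or local. Adamaszek (2014) realizes a wedge of several copies of a complex, together with circles, by a vertex-transitive complex. Lemma 6 keeps a single copy and asks only for uniform incidence counts. Its construction is a face-by-face version of the inflation studied by Björner et al. (2005).

**Relations and Coarse Geometry.** The link between relational expressions and treewidth is well known (see Cosme Llópez and Pous, 2017), and Lemma 1 adapts it. Property (iii) of Lemma 3 is a form of local consistency in the sense of Feder and Vardi (1998). Topological obstructions in homomorphism problems appear in Larose and Zádori (2005) and Meyer and Opršal (2025). Slowly varying maps to low-dimensional complexes are a standard use of asymptotic dimension (Gromov, 1993).

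## C Preliminaries

We use the following published results.

**(F1) Asymptotic dimension.** A graph class has *asymptotic dimension at most $k$* if for each $\rho$ there is a bound $D_\rho$ with this property: the vertices of each member are covered by $k+1$ families of sets of diameter at most $D_\rho$, and distinct sets in one family are more than $\rho$ apart. Distances are measured in the whole graph. One may take $k=1$ for bounded treewidth and $k=2$ for an excluded minor (Bonamy et al., 2024, Theorems 1.4 and 1.1).

**(F2) Excluded planar minors.** A minor-closed class that omits a planar graph has bounded treewidth (Robertson and Seymour, 1986).

**(F3) Fibre lemma.** A monotone map of finite posets induces a homotopy equivalence of order complexes if the preimage of each principal down-set is contractible (Quillen, 1978).

**(F4) Gluing.** Homotopic attaching maps give spaces that are homotopy equivalent relative to the base. Compatible homotopy equivalences of the three pieces of a pushout along a CW inclusion induce a homotopy equivalence of pushouts. Deleting a vertex with contractible link gives a deformation retract (Hatcher, 2002, Chapter 0; Brown, 2006, §7.5).

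**(F5) Regular neighbourhoods.** For all large $\nu$, a given finite connected complex is homotopy equivalent to a compact combinatorial $\nu$-manifold with boundary. In it, the link of a nonempty simplex $\rho$ is a PL sphere or ball of dimension $\nu-|\rho|$ (Rourke and Sanderson, 1972).

**(F6) Van Kampen's lemma.** A null-homotopic closed edge path is the image of the boundary path of a *disc diagram*. This is a finite contractible planar 2-complex whose open cells map homeomorphically onto open cells (see McCammond and Wise, 2002, §2).

## D Proofs

In D.1–D.6, either $k=1$ and $\mathcal F$ has bounded treewidth, or $k=2$ and $\mathcal F$ excludes a minor.

### D.1 From Relations to Motifs

**Lemma 1.** *For each $m$ there is a graph class $\mathcal C$ of asymptotic dimension at most $k$ such that every $R\in\mathcal R_{\mathcal F}$ agrees, on all directed flag complexes of dimension at most $m$, with a finite union of $\mathcal C$-motif relations.*

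*Proof.* Choose $t\ge1$ so that the graphs in $\mathcal F$ have treewidth below $t$ (if $k=1$) or no complete minor of order $t$ (if $k=2$). Define $\mathcal C$ by the same condition with $t+4m+4$ in place of $t$. This class is closed under minors and under gluing along cliques, and (F1) applies to it.

For a motif $P$, let $P^+$ be its underlying graph with all root vertices made pairwise adjacent. We show by induction on $R$ that motifs with $P^+\in\mathcal C$ suffice. A motif with a root of dimension above $m$ defines the empty relation and can be discarded.

The generators of $\mathcal R_d$ are finite unions of relations of motifs that have only root vertices. For an $\mathcal F$-motif, deleting at most $2m+2$ vertices from $P^+$ leaves a subgraph of a member of $\mathcal F$. So the claim holds for all generators.

Converse exchanges the roots, and all operations distribute over unions. The intersection or composition of $R_P$ and $R_Q$ is defined by the motif obtained from $P\sqcup Q$ by identifying the appropriate roots, vertex by vertex. If their dimensions differ or a loop arises, the relation is empty. Otherwise, glue $P^+$ and $Q^+$ to a complete graph on their at most $4m+4$ root vertices. The result lies in $\mathcal C$, and the identifications are edge contractions in it. ∎

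### D.2 From Graphs to Digraphs

For an undirected graph $\Gamma$, let $|\Gamma|$ be its clique complex. Write $u\approx v$ if $u$ and $v$ are equal or adjacent. The digraph $\mathcal G_m(\Gamma)$ has vertices $(C,i)$, where $C$ is a nonempty clique and $0\le i\le m$, and edges
$$(C,i)\to(C',i')\iff C\subseteq C'\text{ and }i<i'.$$
This is a strict partial order. Its directed flag complex $\mathcal K_m(\Gamma)$ is the order complex, and has dimension at most $m$.

**Lemma 2.** *If all cliques of $\Gamma$ have at most $m+1$ vertices, then $\mathcal K_m(\Gamma)\simeq|\Gamma|$.*

*Proof.* Apply (F3) to $(C,i)\mapsto C$. We must show that $Q(C,m)=\{(C',i):C'\subseteq C,\ i\le m\}$ is contractible when $|C|\le m+1$. For $m=0$ it is a point. For $m>0$, the elements $(C',m)$ with $C'\subsetneq C$ are maximal. Their links $Q(C',m-1)$ are contractible by induction. Deleting these elements leaves a poset with maximum $(C,m)$. ∎

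### D.3 Hidden Cells

The next lemma attaches a cell without creating new motif relations among the old simplices.

**Lemma 3.** *Let $\mathcal C$ have asymptotic dimension at most $k$, and let $m,n\ge1$. Let $S$ be a graph with $|S|$ $(k-1)$-connected, and let $\alpha\colon\partial\Delta^n\to|S|$ be continuous. Then $S$ is an induced subgraph of a finite graph $\widehat S$ with the following properties.*

*(i) The map $\alpha$ extends to $\Delta^n\to|\widehat S|$ so that $|S|\cup_\alpha\Delta^n\to|\widehat S|$ is a homotopy equivalence.*

*(ii) Each clique of $\widehat S$ has at most $2n$ vertices outside $S$.*

*(iii) Let $\Gamma$ contain $S$ as an induced subgraph, and let the underlying graph of a digraph $P$ lie in $\mathcal C$. For every homomorphism $h\colon P\to\mathcal G_m(\Gamma\cup_S\widehat S)$ there is a homomorphism $h'\colon P\to\mathcal G_m(\Gamma)$ with $h'(u)=h(u)$ whenever $h(u)\in\mathcal G_m(\Gamma)$.*

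*Proof.* **Constants.** Let $\Sigma$ be the $k$-skeleton of the full simplex on $V(S)$, with the $\ell^1$ metric. Since $|S|$ is $(k-1)$-connected, the inclusion of its $k$-skeleton extends to a map $\psi\colon\Sigma\to|S|$.

For $y\in|S|$, let $[y]$ be a vertex with the largest barycentric coordinate. If $\|y-y'\|_1<1/|V(S)|$, then $[y]$ has a positive coordinate at $y'$, so $[y]\approx[y']$. By uniform continuity there is $\delta>0$ such that
$$\|y-y'\|_1\le\delta\ \Longrightarrow\ [\psi(y)]\approx[\psi(y')]\qquad(y,y'\in\Sigma).\tag{2}$$

There is an integer $D$ such that every graph in $\mathcal C$ has a partition of unity $(\lambda_j)$ on its vertices with these properties:

- at most $k+1$ functions are nonzero at any vertex;
- each support has diameter at most $D$;
- $\sum_j|\lambda_j(u)-\lambda_j(u')|\le\delta$ whenever $\operatorname{dist}(u,u')\le2m$.

Indeed, take the cover $(U_j)$ of (F1) at scale $2\rho$ and divide the functions $\max(0,1-\operatorname{dist}(\cdot,U_j)/\rho)$ by their sum, which is at least $1$. The variation in the third property is then at most $8m(k+1)/\rho$, so a large $\rho$ works. Put $H=D+2$ and $T=2H+1$.

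**Construction.** Subdivide $\partial\Delta^n$ barycentrically, at least once, and let $S'$ be the resulting 1-skeleton. Thus $|S'|=\partial\Delta^n$. By the Lebesgue number lemma, we can subdivide so finely that for each vertex $x$, the map $\alpha$ sends the subcomplex spanned by the $H$-ball about $x$ into the open star of some vertex $r(x)$ of $S$. Then $r$ is a simplicial approximation to $\alpha$. If $\operatorname{dist}(x,x')\le H$, then $r(x')$ has a positive coordinate at $\alpha(x)$. Hence
$$r\text{ maps every ball of radius }H\text{ in }S'\text{ into a clique.}\tag{3}$$

Form $\widehat S$ by adding to $S$ the vertices $(x,t)$, for $x\in V(S')$ and $1\le t\le T$, and an apex. The new adjacencies are:

- $(x,t)\approx(x',t')$ if $x\approx x'$ and $|t-t'|\le1$;
- $(x,1)\approx v$ if $v\in V(S)$ and $v\approx r(x)$;
- the apex is adjacent to all $(x,T)$.

Cliques of $S'$ have at most $n$ vertices, which gives (ii).

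**Proof of (i).** Let $M$ be $\widehat S$ without the apex. Delete its new vertices level by level, starting at the top. When $(x,t)$ is deleted, its link is a cone, with tip $(x,t-1)$ if $t>1$ and tip $r(x)$ if $t=1$. So $|S|$ is a deformation retract of $|M|$, and $(x,t)\mapsto r(x)$ is a retraction onto it.

The inclusion $\iota\colon|S'|\to|M|$ of the top level is therefore homotopic to $r$, and hence to $\alpha$. Since $|\widehat S|=|M|\cup_\iota\Delta^n$, (F4) gives (i).

**Proof of (iii).** Give the vertices of $\Gamma$ height $0$, the vertex $(x,t)$ height $t$, and the apex height $T+1$. Adjacent vertices differ in height by at most one. Extend $r$ by $r(x,t)=r(x)$ and by the identity on $\Gamma$. It is then defined away from the apex and preserves $\approx$.

Write $h(u)=(C_u,i_u)$, and let $t(u)$ be the greatest height in $C_u$. Call $u$ *low* if $t(u)\le H$ and *high* otherwise. Take the partition of unity on $P$.

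If the support of $\lambda_j$ contains a vertex $u_j$ with $t(u_j)=H+1$, choose $z_j\in C_{u_j}$ of that height and set $s_j=r(z_j)$. Otherwise choose any $s_j\in V(S)$. Define
$$g(u)=\Bigl[\psi\Bigl(\sum_j\lambda_j(u)s_j\Bigr)\Bigr],\qquad E_u=\begin{cases}r(C_u)&u\text{ low},\\ \{g(u)\}&u\text{ high}.\end{cases}$$

Write $u\preceq v$ if $P$ has a directed path, possibly of length zero, from $u$ to $v$. Such a path has length at most $m$, and it forces $C_u\subseteq C_v$. Set
$$C'_v=\bigcup_{u\preceq v}E_u.$$
To see that $C'_v$ is a clique, take $u,u'\preceq v$.

*Both are low.* Then $E_u\cup E_{u'}=r(C_u\cup C_{u'})$ is a clique.

*Both are high.* Then $\operatorname{dist}(u,u')\le2m$, so $g(u)\approx g(u')$ by (2).

*Only $u'$ is high.* Since $C_u\cup C_{u'}$ is a clique, $t(u')=H+1$. So $z_j$ is defined for each $j$ with $\lambda_j(u')>0$, and $\operatorname{dist}(u_j,u')\le D$. Adjacent vertices of $P$ have nested cliques. Hence $z_j$ is joined to every vertex of $C_v$ by a walk of length at most $D+2=H$.

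These walks start at height $H+1$, so they stay within heights $1,\dots,T$ and project to $S'$. By (3), these $s_j$ together with $r(C_v)$ form a clique. The point $\sum_j\lambda_j(u')s_j$ thus lies in the $k$-skeleton of $|S|$, where $\psi$ is the identity. So $g(u')$ is one of these $s_j$, and $E_u\cup E_{u'}$ is a clique.

Now $h'(v)=(C'_v,i_v)$ is a homomorphism, because $u\to v$ implies $C'_u\subseteq C'_v$. If $C_v\subseteq V(\Gamma)$, then every $u\preceq v$ has $E_u=C_u$, so $C'_v=C_v$. ∎

### D.4 From Incidence Counts to Indistinguishability

From now on simplicial complexes are finite, unordered, and include the empty simplex. Let $p\colon K\to B$ be a simplicial map that is injective on each simplex. Let $n_b$ be the number of simplices *over* $b$, meaning those mapped onto $b$. Call $p$ *uniform* if all $n_b$ are positive and, whenever $a\subseteq b$, each simplex over $a$ lies in exactly $n_b/n_a$ simplices over $b$.

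A *matched pair* consists of two uniform maps $K\to B\leftarrow K'$ with the same numbers $n_b$. For a subcomplex $A\subseteq B$, write $K/A$ for $K$ with the preimage of $A$ collapsed to a base point.

**Lemma 4.** *Let $K\to B\leftarrow K'$ be a matched pair, let $A$ contain the $(k-1)$-skeleton of $B$, and let $Z$ be a pointed finite complex. There are digraphs $\mathcal G\equiv_{\mathcal F}\mathcal G'$ with*
$$\mathcal K_{\mathcal G}\simeq Z\vee K/A,\qquad\mathcal K_{\mathcal G'}\simeq Z\vee K'/A.$$
*They have at most $c\max_bn_b$ vertices and complexes of dimension at most $c$, where $c$ depends only on $\mathcal F,B,A,Z$.*

*Proof.* Choose a graph $\Gamma_0$ with $|\Gamma_0|\simeq Z$ and base vertex $*$. Put $m=|V(\Gamma_0)|+\dim B\,(\dim B+1)$. Take $\mathcal C$ from Lemma 1 for this $m$.

**Cells.** By induction on $\dim b$, we define a graph $\Gamma_b$ and a map $\varphi_b\colon b\to|\Gamma_b|$ for each $b\in B$, compatibly with faces. For $b\in A$, let $\Gamma_b=\{*\}$. For $b\notin A$, let $S_b=\bigcup_{a\subsetneq b}\Gamma_a$. The maps $\varphi_a$ combine to give $\alpha_b\colon\partial b\to|S_b|$. Lemma 3 provides $\Gamma_b=\widehat{S_b}$, with fresh new vertices, and an extension $\varphi_b$ of $\alpha_b$.

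The connectivity hypothesis of Lemma 3 holds here. Adding the proper faces of $b$ one at a time and using (i) and (F4) gives $|S_b|\simeq\partial b/(\partial b\cap A)$. Apart from the base point, this quotient has cells only in dimensions at least $k$.

**Assembly.** Start from $\Gamma_0$. For each $x\in K$, in order of increasing dimension, attach a copy $\Gamma_x$ of $\Gamma_{p(x)}$ along the copies belonging to the proper faces of $x$. All copies share the vertex $*$. Call the result $\Gamma(K)$.

New vertices have neighbours only within the copy being attached, so each step also glues the clique complexes. As above, (i) and (F4) give $|\Gamma(K)|\simeq Z\vee K/A$.

Say that $x$ *owns* the vertices added with $\Gamma_x$, and that the empty simplex owns $\Gamma_0$. Adjacent vertices have nested owners. By (ii), cliques therefore have at most $m$ vertices. Put $\mathcal G=\mathcal G_m(\Gamma(K))$ and $\mathcal G'=\mathcal G_m(\Gamma(K'))$. Lemma 2 gives the required homotopy types.

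The *owner* of a simplex of $\mathcal K_{\mathcal G}$ is the largest owner of a vertex in its largest clique. Form $\Gamma(B)$ using the identity map of $B$. The projection $\Gamma(K)\to\Gamma(B)$ restricts to an isomorphism $\Gamma_0\cup\Gamma_x\to\Gamma_0\cup\Gamma_{p(x)}$. The simplices of $\mathcal K_{\mathcal G}$ thus correspond to pairs $(s,x)$, where $s$ is a simplex of $\mathcal K_m(\Gamma(B))$ and $x$ lies over its owner $b(s)$. Call $s$ the *colour*. Each colour occurs $n_{b(s)}$ times in both complexes, which gives the size bound.

**Relations.** We claim that for $R\in\mathcal R_{\mathcal F}$, the truth of $((s,x),(t,y))\in R$ depends only on $s$, $t$ and $p(x\cap y)$, by the same rule in both complexes. By Lemma 1 we may assume $R=R_P$ for a $\mathcal C$-motif $P$.

Suppose a homomorphism witnesses the relation. Remove the simplices of $K$ that are faces of neither $x$ nor $y$, in order of decreasing dimension. Simplices over $A$ own no vertices. At every other removal, (iii) pushes the homomorphism into the remaining digraph and fixes the images of the roots.

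Hence the relation holds in $\mathcal G$ if and only if it holds in the subdigraph $\mathcal G_m(\Gamma_0\cup\Gamma_x\cup\Gamma_y)$. The graph $\Gamma_0\cup\Gamma_x\cup\Gamma_y$ consists of copies of $\Gamma_0\cup\Gamma_{b(s)}$ and $\Gamma_0\cup\Gamma_{b(t)}$ glued along $\Gamma_0\cup\Gamma_{p(x\cap y)}$. Together with the two marked simplices, it is determined up to isomorphism by $s$, $t$ and $p(x\cap y)$. This proves the claim.

**Counting.** Fix $(s,x)$, a colour $t$, and $a\subseteq b(s)\cap b(t)$. By uniformity, exactly $n_{b(t)}/n_a$ simplices $y$ over $b(t)$ satisfy $p(x\cap y)\supseteq a$. Möbius inversion gives the number with $p(x\cap y)=a$ in terms of the $n_b$ alone.

So the number of $R$-neighbours of $(s,x)$ with colour $t$ is independent of $x$ and equal in both complexes. By induction on the layers in (1), features are the same function of the colour in both complexes. The colour counts also agree, so the outputs agree. ∎

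### D.5 Two Families of Matched Pairs

The first family creates spheres in pairs.

**Lemma 5.** *For each $n\ge1$ there is a pair $(B,A)$, with $A$ containing the $(n-1)$-skeleton, such that for every $q\ge1$ some matched pair over $B$ has all $n_b\le3q$, with $K/A$ contractible and $K'/A\simeq\bigvee^q(S^n\vee S^{n+1})$.*

*Proof.* Let $n=1$. Take a triangle with oriented sides $01$, $12$, $02$, and a disjoint oriented edge. Join each side to that edge by a rectangular band, respecting orientations. Cut each band by a middle rung and triangulate the two halves by diagonals. This gives a simplicial complex $B$. Let $A$ be the union of the lateral sides of the bands. It contains every vertex.

Given permutations $\pi_1,\pi_2,\pi_3$ of $\mathbb Z/3$, take three triangles and three edges $x_0,x_1,x_2$. Let the $i$-th band of triangle $j$ end on $x_{\pi_i(j)}$. This is a three-sheeted cover of $B$, so it is uniform. Its quotient by $A$ is homotopy equivalent to the presentation complex of
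$$\langle x_0,x_1,x_2\mid x_{\pi_1(j)}\,x_{\pi_2(j)}\,x_{\pi_3(j)}^{-1}\ \ (j\in\mathbb Z/3)\rangle.$$

For $K$, use identity permutations. The $j$-th attaching map is homotopic to $x_j$, so the quotient is contractible.

For $K'$, use $\pi_1(j)=j$, $\pi_2(j)=j+1$ and $\pi_3(j)=-j$. The relators are
$$x_0x_1x_0^{-1},\qquad x_1x_2x_2^{-1},\qquad x_2x_0x_1^{-1}.$$
The second cell cancels $x_1$, and the third then cancels $x_2$. The first is attached null-homotopically. So the quotient is homotopy equivalent to $S^1\vee S^2$. Taking $q$ disjoint copies of each cover gives wedges of $q$ copies of the quotients.

To pass from $n$ to $n+1$, replace $K,K',B$ by cones with a new apex $v$, and replace $A$ by $B\cup(v*A)$. The maps remain uniform, with $n_{v*b}=n_b$. Each quotient is suspended, and the dimensions of the simplices outside $A$ increase by one. ∎

The second family matches any two homotopy types up to spheres.

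**Lemma 6.** *Let $X,Y$ be finite $(k-1)$-connected complexes. There is a matched pair such that, with $A$ the $(k-1)$-skeleton of $B$,*
$$K/A\simeq X\vee W,\qquad K'/A\simeq Y\vee W',$$
*where $W,W'$ are finite wedges of spheres of dimension at least $k$.*

*Proof.* Choose $\nu\ge2$ so that (F5) applies to both $X$ and $Y$. We construct $K$; the construction of $K'$ is the same.

**Weights.** Let $M\simeq X$ be the barycentric subdivision of a manifold from (F5). Each vertex has a *type* in $\{0,\dots,\nu\}$, the dimension of the face it represents. Each facet has one vertex of each type. The type of a simplex is the set of types of its vertices.

Let $\mu(\sigma)>0$ be the fraction of facets that contain $\sigma$, so $\mu(\emptyset)=1$. For $\sigma\ne\emptyset$ put
$$w(\sigma)=N\prod_{\rho\subseteq\sigma}\mu(\rho)^{(-1)^{|\sigma\setminus\rho|}}.$$
Choose the positive integer $N$ so that these numbers are integers for both $X$ and $Y$. If $\sigma$ has type $I$, Möbius inversion gives
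$$\prod_{\emptyset\ne\rho\subseteq\sigma}w(\rho)=c_I\,\mu(\sigma),\qquad c_I=N^{2^{|I|}-1}.\tag{4}$$

**Uniformity.** Let $\widetilde M$ be the regular cell complex with one cell $(\sigma,\theta)$ for each nonempty $\sigma\in M$ and each labelling $\theta(\rho)\in\{1,\dots,w(\rho)\}$ of the nonempty faces $\rho\subseteq\sigma$. This cell is a copy of $\sigma$, and its faces are obtained by restricting $\theta$.

By (4), there are $c_I$ cells of type $I$. For $I\subseteq J$, a cell $(\sigma,\theta)$ of type $I$ lies in
$$\sum_{\tau\supseteq\sigma,\ \tau\text{ of type }J}\frac{c_J\,\mu(\tau)}{c_I\,\mu(\sigma)}=\frac{c_J}{c_I}$$
cells of type $J$. Both counts use that each facet has exactly one face of each type.

Let $K$ and $B$ be the barycentric subdivisions of $\widetilde M$ and $\Delta^\nu$, and map $K\to B$ by type. A simplex over the chain $b=(I_0\subset\dots\subset I_j)$ is determined by its cell of type $I_j$. Hence the map is uniform, with $n_b=c_{I_j}$. These numbers are the same for $X$ and $Y$.

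**Homotopy type.** The *core* of a cell is the union of its faces with label other than $1$. The cells with empty core form a copy of $M$, and resetting all labels to $1$ retracts $\widetilde M$ onto it.

Group the remaining cells by their labelled core $(\rho,\theta)$, and add the groups in order of increasing $|\rho|$. A group has one cell over each $\sigma\supseteq\rho$, obtained by extending $\theta$ by ones. Its closure is a copy of the closed star $\rho*\operatorname{lk}\rho$. The cells of this copy over $\partial\rho*\operatorname{lk}\rho$ have smaller cores, so they are already present. Each step therefore attaches a cone over $\partial\rho*\operatorname{lk}\rho$, which is a ball or a $(\nu-1)$-sphere.

A cone over a ball does not change the homotopy type. A cone over a sphere is a $\nu$-cell. Since earlier steps added only $\nu$-cells up to homotopy, its attaching map can be deformed into $M$. It is therefore homotopic to its composite with the retraction. That composite extends over the closed star in $M$, so it is null-homotopic. Thus $K\simeq X\vee\bigvee S^\nu$.

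Finally, $K$ is $(k-1)$-connected, so the inclusion of its $(k-1)$-skeleton is null-homotopic. Collapsing the skeleton thus adds its suspension as a wedge summand. The skeleton is a finite set if $k=1$ and a connected graph if $k=2$. Its suspension is therefore homotopy equivalent to a wedge of $k$-spheres. ∎

### D.6 Proofs of Theorems 1, 3 and 4

*Proof of Theorem 4.* Apply Lemma 4 to the pair of Lemma 5, with $Z$ a point. This is allowed because $n\ge k$. ∎

*Proof of Theorems 1 and 3.* **Sufficiency.** Given two digraphs, let $J$ be the union of the identity, the face relations occurring in their complexes, and the converses of these. On both complexes, a large power of $J$ is the relation of lying in the same component. One layer gives each simplex the Euler characteristic and the number of simplices of its component. The readout then recovers the multiset of Euler characteristics.

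**Necessity.** Let $\mathcal X$ be the class of all finite complexes if $k=1$, and of the simply connected ones if $k=2$. Suppose that $I$ is determined on $\mathcal X$. By Lemmas 4 and 5, every pointed $Z\in\mathcal X$ and every $n\ge k$ satisfy
$$I(Z)=I(Z\vee S^n\vee S^{n+1}).\tag{5}$$
Applying (5) twice gives
$$I(Z\vee S^{n+2})=I(Z\vee S^n\vee S^{n+1}\vee S^{n+2})=I(Z\vee S^n).$$

Let $V$ be a finite wedge of spheres of dimension at least $k$ with $\chi(V)=1$. The last identity lets us lower all its spheres to dimensions $k$ and $k+1$. They then occur in equal numbers, and (5) cancels them. Hence
$$I(Z\vee V)=I(Z).\tag{6}$$

Now let $X,Y$ be $(k-1)$-connected with $\chi(X)=\chi(Y)$, and take $W,W'$ from Lemma 6. The two quotients in that lemma have the same numbers of cells in each dimension, so $\chi(W)=\chi(W')$. Choose a wedge $U$ of spheres of dimension at least $k$ with $\chi(U\vee W)=1$. By (6), and by Lemma 4 applied with $Z\vee U$,
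$$I(Z\vee X)=I(Z\vee U\vee X\vee W)=I(Z\vee U\vee Y\vee W')=I(Z\vee Y).$$

For $k=2$, taking $Z$ to be a point proves Theorem 3. For $k=1$, let the base point of $Z$ be isolated. The identity then says that any one component can be replaced by a connected complex of the same Euler characteristic without changing $I$. Replacing the components in turn proves Theorem 1. ∎

### D.7 Planar Motifs

*Proof of Theorem 2.* Let $\mathcal G\equiv_{\mathcal F}\mathcal G'$, with $\mathcal K_{\mathcal G}$ simply connected. The sufficiency argument above holds for every $\mathcal F$, so $\mathcal K_{\mathcal G'}$ is connected. Suppose it is not simply connected.

Let $\gamma$ be a shortest closed edge path in $\mathcal K_{\mathcal G'}$ that is not null-homotopic, where edges may be traversed in either direction. Let $\ell\ge2$ be its length. Write $\gamma=e\,\alpha\,f\,\beta$, where $e,f$ are single edges and the paths $\alpha,\beta$ have length at most $(\ell-1)/2$.

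Let $C$ be the cycle motif of length $\ell$ whose edges are directed as in $\gamma$, rooted at the edges in the positions of $e$ and $f$. Then $(e,f)\in R_C$ in $\mathcal G'$.

Each homomorphism $C\to\mathcal G$ gives a null-homotopic path, which bounds a disc diagram by (F6). Direct the edges of the diagram as their images are directed, and merge parallel edges with the same direction. This gives a planar motif, rooted at the two boundary edges that correspond to the roots of $C$. Let $P_1,\dots,P_j$ be these motifs, one for each homomorphism, and put $R=\bigcup_iR_{P_i}$.

The boundary path gives a root-preserving homomorphism $C\to P_i$, so $R\subseteq R_C$ in every digraph. By construction, $R=R_C$ in $\mathcal G$. A one-layer network computes the cardinality of any relation in $\mathcal R_{\mathcal F}$. Therefore $R=R_C$ also in $\mathcal G'$.

It follows that some homomorphism $P_i\to\mathcal G'$ sends the roots to $e$ and $f$. The boundary of each 2-cell of the diagram is a transitive triangle, so its image bounds a 2-simplex of $\mathcal K_{\mathcal G'}$. The homomorphism thus extends over the diagram. The image $e\,\alpha'f\,\beta'$ of the boundary path is therefore null-homotopic.

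The paths $\alpha',\beta'$ have the same lengths and endpoints as $\alpha,\beta$. So the closed paths $\alpha'\alpha^{-1}$ and $\beta'\beta^{-1}$ are shorter than $\ell$, and are null-homotopic by the choice of $\gamma$. Hence $\gamma$ is homotopic to $e\,\alpha'f\,\beta'$, a contradiction. ∎

*Proof of Corollary 1.* If $\mathcal F$ omits a planar graph, then by (F2) and Theorem 1 it determines the same invariants as the empty class. Otherwise it determines simple connectivity, by Theorem 2. Ordinary SSNs do not, by Theorem 4 with $n=1$. ∎
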